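\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title[A Short Proof of the Classification of Affine SDEs]
{A Short Proof of the Asymptotic Classification of Stable Linear Differential Equations with Additive Brownian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the equation $dX=AX\,dt+\sigma(t)\,dB$ in $\R^d$, where the
eigenvalues of $A$ have negative real parts and $\sigma$ is continuous and deterministic.
Appleby, Cheng and Rodkina proved that a series formed from $\sigma$ decides whether solutions
almost surely tend to zero, are bounded without tending to zero, or are unbounded. They also proved
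that the time average of $\|X\|^2$ almost surely tends to zero when the noise fades. We give a short,
self--contained proof of these statements. It compares $X$, path by path, with the
oscillations of $\int\sigma\,dB$ over consecutive intervals. These are independent, and two
elementary Gaussian inequalities then settle every case. The same proof covers exponentially stable
equations with continuous periodic coefficients, and yields the integral form of the criterion.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we give a simpler proof of the theorem of Appleby, Cheng and Rodkina~\cite{ACR} on the
long--run behaviour of affine stochastic differential equations. The starting point is the linear system
\[
x'(t)=Ax(t),\quad t\geq 0,
\]
in which the real $d\times d$ matrix $A$ has all its eigenvalues in the open left half--plane.
Adding a noise term which does not depend on the state gives
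\begin{equation}\label{eq.sde}
dX(t)=AX(t)\,dt+\sigma(t)\,dB(t),\quad t\geq 0;\quad X(0)=\xi\in\R^d.
\end{equation}
Throughout, $B$ is a standard Brownian motion in $\R^r$, and $\sigma$ is deterministic with
\begin{equation}\label{eq.sigma}
\sigma\in C([0,\infty);\R^{d\times r}).
\end{equation}

How fast must such noise decay if stability is to survive? For monotone intensities, Chan and
Williams~\cite{CW} and Chan~\cite{Chan} identified the condition $\|\sigma(t)\|^2\log t\to 0$.
Appleby, Gleeson and Rodkina~\cite{AGR} relaxed the monotonicity for scalar equations, and the scalar
linear equation was classified in~\cite{ACRscalar}. In $\R^d$, Buldygin and Koval~\cite{BK} studied
necessary and sufficient conditions for normalised solutions of linear equations to be bounded, or to
tend to zero, almost surely. The classification of \eqref{eq.sde} considered here, which includes a
statement on time averages, is the main result of~\cite{ACR}. It is quoted and applied to nonlinear
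equations in~\cite{ACRnonlin}, and we know of no proof of the whole statement other than the original one.

That proof passes through the auxiliary equation $dY=-Y\,dt+\sigma\,dB$, a device which is also used in
later work~\cite{ALp}. The components of $Y$ are estimated first on a grid, and then between grid points
by a time change and the reflection principle. The resulting series are compared with the series in
the criterion, and the conclusions are transferred from $Y$ to $X$. Time averages need a separate
argument, based on a matrix Lyapunov equation, It\^o's formula and the strong law for martingales. When
solutions are unbounded, the law of the iterated logarithm is applied twice as well. For periodic
coefficients the analysis is repeated with the help of Floquet theory.

We work instead with a single sequence of independent random variables,
\begin{equation}\label{def.W}
W_n=\max_{nh\leq t\leq (n+1)h}\left\|\int_{nh}^t\sigma(s)\,dB(s)\right\|,\quad n\geq 0,
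\end{equation}
where $h>0$ is fixed. A deterministic argument shows that $\limsup\|X(t)\|$ and $\limsup W_n$ agree up
to constant factors, and that averages of $W_n^2$ control averages of $\|X\|^2$. One application of
Doob's inequality bounds the fourth moment of the excess of $W_n$ over a level $\epsilon$. For
$\epsilon>0$, this bound is summable whenever the series in the criterion converges, which gives the
upper estimates on $X$. For $\epsilon=0$, the same bound gives the time averages through Kolmogorov's
strong law, whether or not $X$ is bounded. The lower estimates come from the second Borel--Cantelli
lemma. None of the tools listed in the previous paragraph is needed.

Several ingredients have earlier sources. From~\cite{ACR} we keep the division of time into blocks, the
geometric summation over blocks, and the use of the second Borel--Cantelli lemma. Measuring a
deterministic forcing term by its integrals over short intervals goes back to Strauss and
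Yorke~\cite{SY1,SY2}, and has been developed recently in~\cite{ALw,AP}. Lemma~\ref{lemma.path} below is a
version of that idea for a continuous driving path. Series of the type $\sum\exp(-\epsilon/v_n)$ are
classical in the study of Gaussian sequences with variances $v_n$, where they are associated with
Vakhania (see~\cite{VTC}). Our contribution is the reduction of the entire theorem to \eqref{def.W},
together with the use of one moment estimate for both the upper bounds and the time averages.

Section~\ref{sec.main} states the classification and Section~\ref{sec.per} its periodic version.
Section~\ref{sec.key} proves a key theorem, from which these results are read off in
Section~\ref{sec.proofs}.

\section{Discussion and Statement of Main Results}\label{sec.main}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_F$ for the
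Frobenius norm. Also, $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. For $h>0$ and $n\geq 0$, put
\[
J_n=[nh,(n+1)h],\qquad \theta_n=\left(\int_{J_n}\|\sigma(s)\|_F^2\,ds\right)^{1/2}.
\]
The expression $e^{-\epsilon^2/(2x^2)}$ is read as $0$ when $x=0$. For $\epsilon>0$, the function
$\phi_\epsilon(x)=xe^{-\epsilon^2/(2x^2)}$ is then strictly increasing on $[0,\infty)$, with
$\phi_\epsilon(0)=0$.

\subsection{Main results}
The criterion of~\cite{ACR} is expressed through the series
\begin{equation}\label{def.S}
S_h'(\epsilon)=\sum_{n=1}^\infty\phi_\epsilon(\theta_n)
=\sum_{n=1}^\infty\theta_n\exp\left(-\frac{\epsilon^2}{2\theta_n^2}\right),\quad\epsilon>0.
\end{equation}
We say that the noise \emph{fades} if $\theta_n\to0$. Since $\phi_\epsilon$ is strictly increasing,
\begin{equation}\label{eq.fade}
S_h'(\epsilon)<\infty\text{ for some }\epsilon>0\quad\Longrightarrow\quad\theta_n\to0.
\end{equation}
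The following is the main theorem. It combines Theorems 3 and 4 of~\cite{ACR}, and Theorem~2 there is
the special case $A=-I_d$, $\xi=0$.

\begin{theorem}[Appleby, Cheng and Rodkina]\label{thm.main}
Assume \eqref{eq.sigma}, and that every eigenvalue of $A$ has negative real part. Fix $h>0$. For each
$\xi\in\R^d$, the solution $X$ of \eqref{eq.sde} has the following properties.
\begin{itemize}
\item[(A)] If $S_h'(\epsilon)<\infty$ for every $\epsilon>0$, then $X(t)\to0$ as $t\to\infty$, a.s.
\item[(B)] If, for some $\epsilon'>0$, the series $S_h'(\epsilon)$ converges when $\epsilon>\epsilon'$
and diverges when $\epsilon<\epsilon'$, then
\[
c_1\leq\limsup_{t\to\infty}\|X(t)\|\leq c_2,\quad\text{a.s.},
\]
with deterministic constants $0<c_1\leq c_2<\infty$ which do not depend on $\xi$. In addition,
\begin{equation}\label{eq.ave}
\lim_{t\to\infty}\frac1t\int_0^t\|X(s)\|^2\,ds=0\quad\text{and}\quad
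\liminf_{t\to\infty}\|X(t)\|=0,\quad\text{a.s.}
\end{equation}
\item[(C)] If $S_h'(\epsilon)=\infty$ for every $\epsilon>0$, then
$\limsup_{t\to\infty}\|X(t)\|=\infty$ a.s. If also $\theta_n\to0$, then \eqref{eq.ave} holds.
\end{itemize}
\end{theorem}

The criterion has an integral form, given in Theorems 5--7 of~\cite{ACR}. For $c>0$, let
\[
\varsigma_c(t)=\left(\int_t^{t+c}\|\sigma(s)\|_F^2\,ds\right)^{1/2},\qquad
I_c(\epsilon)=\int_0^\infty\phi_\epsilon(\varsigma_c(t))\,dt.
\]

\begin{theorem}[Appleby, Cheng and Rodkina]\label{thm.int}
Let $A$ and $\sigma$ be as in Theorem~\ref{thm.main}, and fix $c>0$. Statements
\textup{(A)--(C)} remain true when $S_h'$ is replaced by $I_c$, and the condition $\theta_n\to0$ by
$\varsigma_c(t)\to0$.
\end{theorem}

\section{Periodic Affine Equations}\label{sec.per}

Our argument does not require $A$ to be constant. Given a continuous function
$A:[0,\infty)\to\R^{d\times d}$, consider
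\begin{equation}\label{eq.sdet}
dX(t)=A(t)X(t)\,dt+\sigma(t)\,dB(t),\quad t\geq0;\quad X(0)=\xi\in\R^d,
\end{equation}
and let $\Psi$ solve $\Psi'(t)=A(t)\Psi(t)$, $\Psi(0)=I_d$. The next statement contains the two
theorems of~\cite[Section 4]{ACR}.

\begin{theorem}[Appleby, Cheng and Rodkina]\label{thm.per}
Assume \eqref{eq.sigma}, and fix $h>0$. If $A$ is continuous and $T$--periodic, and $\Psi(T)$ has
spectral radius less than one, then statements \textup{(A)--(C)} of Theorem~\ref{thm.main} hold for the
solution of \eqref{eq.sdet}.
\end{theorem}

\section{A Key Theorem}\label{sec.key}

All that we need from the continuous function $A$ is that, for some $a,\lambda>0$ and $K\geq1$,
\begin{equation}\label{eq.stable}
\|A(t)\|\leq a,\qquad\|\Psi(t)\Psi(s)^{-1}\|\leq Ke^{-\lambda(t-s)},\quad 0\leq s\leq t.
\end{equation}
Define the constants $q=e^{-\lambda h}$, $C=Ke^{ah}/q$ and $\kappa=C/(1-q)$, and the threshold
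\[
\epsilon_h=\inf\{\epsilon>0:S_h'(\epsilon)<\infty\}\in[0,\infty],\qquad\inf\emptyset=\infty.
\]
As $S_h'$ is non--increasing, it is finite above $\epsilon_h$ and infinite below it.

\begin{theorem}\label{thm.key}
Assume \eqref{eq.sigma}, let $A$ be continuous and satisfy \eqref{eq.stable}, and let $X$ solve
\eqref{eq.sdet}. Fix $h>0$.
\begin{itemize}
\item[(i)] Almost surely,
\[
\frac{\epsilon_h}{(2+ah)\sqrt{2d}}\leq\limsup_{t\to\infty}\|X(t)\|\leq\kappa\,\epsilon_h.
\]
\item[(ii)] If $\theta_n\to0$, then \eqref{eq.ave} holds.
\end{itemize}
\end{theorem}

Write $M(t)=\int_0^t\sigma(s)\,dB(s)$, so that \eqref{eq.sdet} means
\begin{equation}\label{eq.int}
X(t)=\xi+\int_0^tA(s)X(s)\,ds+M(t).
\end{equation}
The process $M$ is a continuous martingale with independent, centred Gaussian increments, and its
increment over $J_n$ has mean square norm $\theta_n^2$. In particular, the variables
$W_n=\max_{t\in J_n}\|M(t)-M(nh)\|$ of \eqref{def.W} are independent.

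Besides Gronwall's inequality and the second Borel--Cantelli lemma, the proof uses two textbook results.
\begin{itemize}
\item \emph{Doob's inequality} \cite[Theorem II.1.7]{RY}: a continuous non--negative submartingale $U$
on $[s,t]$ satisfies $\E[\max_{[s,t]}U^4]\leq(4/3)^4\,\E[U(t)^4]$.
\item \emph{Kolmogorov's strong law} \cite[Chapter IV, \S3]{Sh}: if $Z_0,Z_1,\ldots$ are independent
with bounded variances, then $N^{-1}\sum_{n<N}(Z_n-\E[Z_n])\to0$ a.s.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm.key}: pathwise estimates}

\begin{lemma}\label{lemma.path}
Under \eqref{eq.stable}, every continuous path satisfying \eqref{eq.int} obeys
\begin{gather}
\frac1{2+ah}\limsup_{n\to\infty}W_n\leq\limsup_{t\to\infty}\|X(t)\|
\leq\kappa\limsup_{n\to\infty}W_n,\label{eq.pathsup}\\
\int_0^{Nh}\|X(s)\|^2\,ds\leq h\kappa^2\left(\|\xi\|^2+\sum_{n=0}^{N-1}W_n^2\right),
\quad N\geq1.\label{eq.pathave}
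\end{gather}
\end{lemma}

\begin{proof}
Let $m_n=\max_{t\in J_n}\|X(t)\|$. The identity
\[
M(t)-M(nh)=X(t)-X(nh)-\int_{nh}^tA(s)X(s)\,ds
\]
gives $W_n\leq(2+ah)m_n$, and hence the first inequality in \eqref{eq.pathsup}.

For $k\geq0$, let $x_k$ be the response to the noise on $J_k$ alone. That is, $x_k$ is the continuous
solution of
\[
x_k(t)=\int_0^tA(s)x_k(s)\,ds+M(t\wedge(k+1)h)-M(t\wedge kh).
\]
It vanishes on $[0,kh]$. On $J_k$ its norm is at most $e^{ah}W_k$, by Gronwall's inequality. After time
$(k+1)h$ it solves $x'=A(t)x$, and so decays as in \eqref{eq.stable}. Thus, for $t\in J_n$ and
$0\leq k\leq n$,
\[
\|x_k(t)\|\leq Kq^{n-k-1}e^{ah}W_k=Cq^{n-k}W_k,\qquad\|\Psi(t)\xi\|\leq Cq^{n+1}\|\xi\|.
\]
By linearity and uniqueness, $X(t)=\Psi(t)\xi+\sum_{k\geq 0}x_k(t)$. Setting $W_{-1}=\|\xi\|$, we obtain
\begin{equation}\label{eq.conv}
m_n\leq C\sum_{k=-1}^nq^{n-k}W_k.
\end{equation}
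For fixed $N$, the terms with $k<N$ tend to zero as $n\to\infty$, so
$\limsup_n m_n\leq\kappa\sup_{k\geq N}W_k$. Letting $N\to\infty$ completes the proof of
\eqref{eq.pathsup}. Finally, \eqref{eq.conv} and the Cauchy--Schwarz inequality give
$m_n^2\leq C\kappa\sum_{k=-1}^nq^{n-k}W_k^2$. Summing over $0\leq n<N$ yields \eqref{eq.pathave}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.key}: Gaussian estimates}

\begin{lemma}\label{lemma.gauss}
For all $n\geq0$ and $\epsilon\geq0$,
\begin{align}
\E\bigl[(W_n-\epsilon)_+^4\bigr]&\leq10\,d\,\theta_n^4\,e^{-\epsilon^2/(2\theta_n^2)},\label{eq.up}\\
\PP\bigl[W_n>\epsilon/\sqrt{2d}\,\bigr]&\geq\frac1{\sqrt2}\,e^{-\epsilon^2/(2\theta_n^2)}.\label{eq.low}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\theta_n>0$, since otherwise $W_n=0$ a.s. Let $G$ be standard normal. For $u,y\geq0$ we
have $u^2+y^2\leq(u+y)^2\leq2u^2+2y^2$, and therefore
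\begin{align}
\E\bigl[(|G|-y)_+^4\bigr]&=\sqrt{\frac2\pi}\int_0^\infty u^4e^{-(u+y)^2/2}\,du\leq3e^{-y^2/2},
\label{eq.Gup}\\
\PP[|G|>y]&=\sqrt{\frac2\pi}\int_0^\infty e^{-(u+y)^2/2}\,du\geq\frac1{\sqrt2}\,e^{-y^2}.
\label{eq.Glow}
\end{align}
Let $\Delta=M((n+1)h)-M(nh)$. Write its non--degenerate coordinates as $v_iG_i$, where $v_i>0$,
$\sum_iv_i^2=\theta_n^2$, and the $G_i$ are standard normal (possibly dependent).

The process $(\|M(t)-M(nh)\|-\epsilon)_+$, $t\in J_n$, is a convex function of a martingale, and so is a
submartingale. Since $\|\Delta\|\leq\theta_n\max_i|G_i|$, Doob's inequality gives
\[
\E\bigl[(W_n-\epsilon)_+^4\bigr]\leq(4/3)^4\,\E\bigl[(\|\Delta\|-\epsilon)_+^4\bigr]
\leq(4/3)^4\,d\,\theta_n^4\,\E\bigl[(|G|-\epsilon/\theta_n)_+^4\bigr].
\]
Now \eqref{eq.up} follows from \eqref{eq.Gup}, because $3(4/3)^4<10$.

For some $i$ we have $v_i\geq\theta_n/\sqrt d$, and then $W_n\geq\|\Delta\|\geq\theta_n|G_i|/\sqrt d$.
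Hence \eqref{eq.low} follows from \eqref{eq.Glow} with $y=\epsilon/(\sqrt2\,\theta_n)$.
\end{proof}

\subsection{Proof of part (i)}
Let $\epsilon>0$. If $S_h'(\epsilon)<\infty$, then $(\theta_n)$ is bounded by \eqref{eq.fade}, and
\eqref{eq.up} gives
\[
\E\left[\sum_{n=1}^\infty(W_n-\epsilon)_+^4\right]
\leq10\,d\,\Bigl(\sup_n\theta_n^3\Bigr)S_h'(\epsilon)<\infty.
\]
The terms of the random series therefore tend to zero a.s., so $\limsup_nW_n\leq\epsilon$ a.s.

If $S_h'(\epsilon)=\infty$, then $\sum_ne^{-\epsilon^2/(2\theta_n^2)}=\infty$. Indeed, convergence of
the latter series would force $\theta_n\to0$, and then $S_h'(\epsilon)$ would converge by comparison. By
\eqref{eq.low}, independence and the second Borel--Cantelli lemma,
$\limsup_nW_n\geq\epsilon/\sqrt{2d}$ a.s.

Applying these two statements to all rational $\epsilon>0$, we get
\[
\epsilon_h/\sqrt{2d}\leq\limsup_{n\to\infty}W_n\leq\epsilon_h,\quad\text{a.s.}
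\]
Together with \eqref{eq.pathsup}, this proves (i).

\subsection{Proof of part (ii)}
Taking $\epsilon=0$ in \eqref{eq.up} gives $\E[W_n^4]\leq10\,d\,\theta_n^4\to0$. The independent
variables $W_n^2$ thus have bounded variances, and their means tend to zero. By Kolmogorov's strong law,
$N^{-1}\sum_{n=0}^{N-1}W_n^2\to0$ a.s. The first limit in \eqref{eq.ave} now follows from
\eqref{eq.pathave} with $N=\lceil t/h\rceil$. The second follows from the first, since a path with
$\liminf\|X(t)\|>0$ cannot have time averages of $\|X\|^2$ tending to zero. \qed

\section{Proofs of Theorems~\ref{thm.main}, \ref{thm.int} and~\ref{thm.per}}\label{sec.proofs}

\subsection{Proof of Theorem~\ref{thm.main}}
Here $\Psi(t)\Psi(s)^{-1}=e^{A(t-s)}$, so \eqref{eq.stable} holds. The hypotheses of (A), (B) and (C) say
respectively that $\epsilon_h=0$, that $\epsilon_h=\epsilon'\in(0,\infty)$, and that $\epsilon_h=\infty$.
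In each case Theorem~\ref{thm.key}(i) gives the assertion about $\limsup\|X(t)\|$, with constants that do
not involve $\xi$. We have $\theta_n\to0$ by \eqref{eq.fade} in (B), and by assumption in the last part
of (C). Theorem~\ref{thm.key}(ii) then gives \eqref{eq.ave}. \qed

\subsection{Proof of Theorem~\ref{thm.int}}
Take $h=c/2$. For $n\geq1$ and $t\in J_{n-1}$, the interval $[t,t+c]$ contains $J_n$ and is contained in
$J_{n-1}\cup J_n\cup J_{n+1}$. Hence
\[
\theta_n\leq\varsigma_c(t)\leq\sqrt3\max(\theta_{n-1},\theta_n,\theta_{n+1}).
\]
In particular, $\varsigma_c(t)\to0$ if and only if $\theta_n\to0$. Since $\phi_\epsilon$ is increasing
and $\phi_{\sqrt3\epsilon}(\sqrt3x)=\sqrt3\phi_\epsilon(x)$, integrating over $J_{n-1}$ and summing over
$n$ gives
\[
hS_h'(\epsilon)\leq I_c(\epsilon),\qquad
I_c(\sqrt3\,\epsilon)\leq3\sqrt3\,h\bigl(\theta_0+S_h'(\epsilon)\bigr).
\]
The threshold for finiteness of the non--increasing function $I_c$ therefore lies between $\epsilon_h$
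and $\sqrt3\,\epsilon_h$. It is zero, positive and finite, or infinite exactly when $\epsilon_h$ is, and
Theorem~\ref{thm.main} applies. \qed

\subsection{Proof of Theorem~\ref{thm.per}}
The function $A$ is bounded, and $\Psi(t+T)=\Psi(t)\Psi(T)$. Given $0\leq s\leq t$, write $t=kT+u$ and
$s=lT+v$, with integers $k\geq l$ and $u,v\in[0,T)$. Then
\[
\Psi(t)\Psi(s)^{-1}=\Psi(u)\Psi(T)^{k-l}\Psi(v)^{-1}.
\]
The outer factors are uniformly bounded, the powers of $\Psi(T)$ decay geometrically, and
$(k-l)T\geq t-s-T$. Thus \eqref{eq.stable} holds, and the rest of the proof of Theorem~\ref{thm.main}
applies unchanged. \qed

\medskip
We end with two remarks, neither of which is used above.

\begin{remark}
One may take $c_1=c_2$ in (B). In the proof of Lemma~\ref{lemma.path}, both $\Psi(t)\xi$ and each $x_k(t)$
tend to zero, so $\limsup_t\|X(t)\|=\limsup_t\|\sum_{k\geq N}x_k(t)\|$ for every $N$. The processes $x_k$
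are independent and do not involve $\xi$. By Kolmogorov's zero--one law, the limit superior is a.s.\ a
constant which does not depend on $\xi$.
\end{remark}

\begin{remark}
In~\cite{ACR} the criterion is also written with the series $\sum_n\{1-\Phi(\epsilon/\theta_n)\}$, where
$\Phi$ is the standard normal distribution function. This converges exactly when $S_h'(\epsilon)$ does:
both series diverge unless $\theta_n\to0$, and $1-\Phi(y)\sim e^{-y^2/2}/(y\sqrt{2\pi})$ as
$y\to\infty$. Section~5 of~\cite{ACR} also allows consecutive blocks $J_n$ of unequal lengths in
$[\alpha,\beta]\subset(0,\infty)$. Theorem~\ref{thm.key}(i) and its proof hold for such blocks, on
replacing $ah$ by $a\beta$ and taking $q=e^{-\lambda\alpha}$.
\end{remark}

\end{document}
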